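# Exact Equilibria and the Limits of Persistent Robot Deception in a Class of Linear-Quadratic Games with Bayesian Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with a private target can hide its intention in actuator noise while other robots update their beliefs by Bayes' rule. We solve this interaction for a class of continuous-time $N$-player linear-quadratic games. Types are finite and independent and enter only the costs, each robot's action weight is matched to its noise, and the complete-information Riccati solution exists and satisfies two algebraic conditions. These two conditions hold in every two-player zero-sum game of this form and in families of cooperative and general-sum games. We prove three results. First, at every noise level, and with no smallness condition on the horizon, there is a Perfect Bayesian Nash Equilibrium (PBNE). It is unique among pure, history-dependent strategies that stay within a bounded distance of the complete-information feedback, and it is determined by one state-free parabolic equation per robot. Second, persistent deception has a threshold. If a robot's gain from misleading the others is always at least $\rho>1$ times the cost of its own detour, they never learn more than the fraction $1/\rho$ of the covariance of its type. If the ratio stays uniformly below one, distinguishable types are learned exponentially fast. Third, for a constant ratio $\rho>1$ and nondegenerate types, the final belief converges to a Dirichlet law as the noise vanishes, which shows that $1/\rho$ is sharp. In this regime the receding-horizon policy with frozen beliefs is not an approximate equilibrium.

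**Note to Practitioners.** Planners for deceptive interactions often freeze the current belief, solve a linear-quadratic game, and replan. This ignores the effect of a robot's motion on what others will believe. For the games treated here, the Riccati solution that such a planner already computes tells us whether the omission matters. The exact policy keeps the usual feedback gain and changes only the feedforward term. In a target protection example, a sufficiently maneuverable evader keeps a fixed share of its secret however small the noise is.

## I. Introduction

A robot that moves toward its target also announces that target. It may therefore accept a detour to keep an opponent uncertain, or exaggerate its motion to inform a teammate. The observers anticipate this and adjust their inference, which in turn changes the value of the detour. Two questions follow. What do rational robots do in this situation? Can the deception persist against an observer who knows the deceiver's strategy and sees its motion with very little noise?

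Huang and Zhu [1] posed these questions as a dynamic game with finitely many private types per robot and a noisy public state. They computed the PBNE of the linear-quadratic (LQ) game when beliefs do not respond to actions. For Bayesian beliefs, the forward inference and the backward optimization are coupled, and they proposed a receding-horizon approximation. They also introduced deceivability and the stage of truth revelation, and studied both numerically for an evader whose cost rewards ambiguity.

We answer both questions for Bayesian beliefs under Assumptions 1–3 below. Every robot may have a private type, and no cost contains a reward for ambiguity.

Theorem 1 constructs the PBNE. Each action is the complete-information action evaluated at the public belief, plus a signaling term. That term comes from a viscous Hamilton–Jacobi equation that involves neither the physical state nor the beliefs about other robots. No other pure equilibrium, Markov or not, stays within a bounded distance of the complete-information feedback. When the robots share one cost, the PBNE is also team optimal in this class of strategies.

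Theorems 2 and 3 describe what is learned. The decisive quantity is the ratio $\rho$ between a robot's gain from the mistakes of others and the cost of the detour that causes them. The value $\rho=1$ separates exponentially fast learning from deception that persists at every noise level. For constant $\rho>1$, nondegenerate types and prior $q$, the final belief tends to the Dirichlet law with parameter $(\rho-1)q$ as the noise vanishes.

Our model differs from that of [1] in three ways. Time is continuous. A cost may depend on other robots' types, as when a defender must reach the attacker's true target. Types do not enter the dynamics, so private maneuverability is not covered. In addition, Assumption 2 is a real restriction on general-sum games, and we do not claim to solve the coupled case study of [1].

### A. Related Works

When actions are observed, zero-sum differential games with private types are well understood [2]–[4]. In Hexner's game [2], the informed player conceals its target until a critical time and then reveals it. Ghimire et al. [5] exploit such splitting of beliefs for computation, and note that noise prevents precise control of the belief. Milzman and Maity [6] study a private capability and leave perfect Bayesian equilibria and several informed players to future work. Kim et al. [7] produce deception by adding a likelihood term to the cost.

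Linear signaling equilibria for Gaussian types are studied in [8], [9], and a Gaussian signaling scheme for a team in [10]. Continuous-time games with hidden actions and one informed player are solved in [11]–[13]. In particular, Ekmekci et al. [13] show in a stopping game that more precise signals can inhibit learning.

The closest mathematical results concern insider trading. Çetin [14] constructs an equilibrium of the Kyle model with quadratic penalties from a log-sum-exp potential and the heat equation. For finite types this corresponds to one informed player and $M_i=0$ in our notation, where our equation is linear. Bose and Ekren [15] use a quasilinear equation for one risk-averse insider. Qiao and Zhang [16] characterize equilibria with one insider by forward-backward equations and prove uniqueness for short horizons.

Our construction uses dual variables in the spirit of De Meyer [17] and of [14]. Our uniqueness proof combines a first-order condition as in [16] with the decoupling idea of [18]. For two types, our equation has the form of the Parisi equation of spin glasses, with an order parameter of arbitrary sign. The practice of following its derivatives along a diffusion is borrowed from [19]. The new results are the solution for several informed players, its uniqueness on arbitrary horizons, the bound $1/\rho$, and the Dirichlet law.

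### B. Notations and Organization of the Paper

A prime denotes transposition, $|\cdot|$ the Euclidean or Frobenius norm, and $\mathbf 1$ the vector of ones. We identify the $N_i$ types of robot $i$ with the unit vectors of $\mathbb R^{N_i}$ and call this set $\Theta_i$. The entry of a vector $v$ at type $\theta$ is $v^\theta=\theta'v$. A type with law $p$ has covariance
$$C(p):=\operatorname{Diag}(p)-pp'.$$
Differences of beliefs lie in $\mathcal T_i:=\{\xi:\mathbf 1'\xi=0\}$. **Inequalities between $N_i\times N_i$ matrices are understood as inequalities of quadratic forms on $\mathcal T_i$.** The letter $K$ denotes a finite constant that may change from line to line.

Section II defines the game, and Section III solves it. Section IV establishes the limits of deception. Section V treats target protection, and Section VI concludes.

## II. Dynamic Game with Private Targets

Robot $i\in\{1,\dots,N\}$ privately knows its type $\theta_i\in\Theta_i$. The types are independent, with commonly known priors $q_i$ of full support. We allow $N_i=1$. On $[0,T]$, starting from a known point, the state follows
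$$dx=Ax\,dt+\sum_j B_j\,(u_j\,dt+\sigma\,dW_j),\tag{1}$$
where $\sigma>0$ and the $W_j$ are independent standard Brownian motions. All robots observe the noisy inputs $\int u_j\,dt+\sigma W_j$, but not each other's actions. If $[B_1,\dots,B_N]$ has full column rank, this is the same as observing the state.

Let $z=[x;\theta_1;\dots;\theta_N]$. Robot $i$ minimizes the expectation of
$$J_i=\frac12\int_0^T\Big(z'D_iz+\sum_j u_j'F_{ij}u_j\Big)dt+\frac12 z(T)'D_i^fz(T),\qquad F_{ii}=\mathbf I.\tag{2}$$
This form includes arbitrary type-dependent reference trajectories for each robot. All coefficients are continuous in time. The cost matrices are symmetric and may be indefinite.

The choice $F_{ii}=\mathbf I$ is the matching condition of path-integral control [20]. It can be reached by rescaling whenever each robot's own action weight is a constant multiple of the inverse covariance of its input noise.

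### A. Complete-Information Benchmark

Put $\bar A=\operatorname{Diag}[A,0]$ and $\bar B_j=[B_j;0]$. With public types, the feedback Nash equilibrium [21] is $u_j=\Gamma_jz$, where $\Gamma_j=-\bar B_j'S_j$ and
$$-\dot S_i=D_i+S_iA_c+A_c'S_i+\sum_j\Gamma_j'F_{ij}\Gamma_j,\qquad S_i(T)=D_i^f,\tag{3}$$
with $A_c=\bar A+\sum_j\bar B_j\Gamma_j$.

**Assumption 1 (Solvability).** System (3) has a solution on $[0,T]$.

Split the feedback as $\Gamma_jz=\Psi_jx+\sum_k\Phi_{jk}\theta_k$, and set $\Phi_j=[\Phi_{j1},\dots,\Phi_{jN}]$. Define
$$E_{ij}:=F_{ij}\Gamma_j+\bar B_j'S_i.$$
The vector $E_{ij}z$ is the marginal effect of robot $j$'s action on robot $i$'s cost, and $E_{ii}=0$. None of these matrices depends on $\sigma$.

**Assumption 2 (No First-Order Gain from Misperception).** For all $i$, $t$, $z$ and $\xi\in\mathcal T_i$,
$$\sum_{j\ne i}(\Phi_{ji}\xi)'E_{ij}z=0.$$

An error $\xi$ about robot $i$'s type shifts robot $j$'s action by $\Phi_{ji}\xi$. Assumption 2 says that the resulting effect on robot $i$ is quadratic in $\xi$.

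**Definition 1 (Stakes).** The *own stake* and the *net stake* of robot $i$ are
$$O_i:=\Phi_{ii}'\Phi_{ii},\qquad M_i:=O_i+\sum_{j\ne i}\Phi_{ji}'F_{ij}\Phi_{ji}.$$
The *remaining stake* is $\bar M_i(t):=\int_t^TM_i\,ds$.

Suppose that type $\theta_i$ imitates type $\theta_i+\xi$ and is believed. Its detour costs $\frac12\xi'O_i\xi$ per unit time. After the mistakes of the others are counted, its cost is $\frac12\xi'M_i\xi$. Thus $M_i=(1-\rho)O_i$ means that those mistakes are worth $\rho$ times the detour.

**Assumption 3 (Bounded Stake).** There is $c\ge1$ with $M_i\preceq c\,O_i$ for all $i$ and $t$.

This holds for robot $i$ if $F_{ij}\preceq0$ for all $j\neq i$. It also holds if $O_i\succ0$ on $[0,T]$.

**Example 1 (Opposed or Common Interests).** Let $J_i=\epsilon_iJ$ with $\epsilon_i=\pm1$. Under Assumption 1, the matrices $\epsilon_iS_i$ solve the same linear equation and hence coincide. Since $F_{ij}=\epsilon_i\epsilon_j\mathbf I$, all $E_{ij}$ vanish. So Assumption 2 holds for teams and for contests between two teams. In a two-player zero-sum game, Assumptions 2 and 3 both hold automatically.

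**Example 2 (Friends and Foes).** Let each robot $j$ have its own decoupled state and a nonnegative LQ task cost $\hat J_j$. This cost depends on its own state, its own action (with weight $\mathbf I$), and any of the types. Set $J_i=\sum_jw_{ij}\hat J_j$, where $w_{ii}=1$ and the other weights are arbitrary. If $\hat S_j$ solves the Riccati equation of task $j$, then $S_i=\sum_jw_{ij}\hat S_j$ solves (3) and $E_{ij}=0$. These general-sum games satisfy Assumptions 1 and 2 on every horizon.

Assumptions 1–3 are in force for the rest of the paper.

### B. Bayesian Belief Dynamics and Equilibrium Concept

We use the weak formulation. Let $X=[X_1;\dots;X_N]$ be a standard Brownian motion under a reference measure $\mathbb Q$, with completed filtration $(\mathcal F_t)$. Define $x$ by
$$dx=\Big(A+\sum_jB_j\Psi_j\Big)x\,dt+\sigma\sum_jB_j\,dX_j.$$
The noisy inputs are $\int\Psi_jx\,dt+\sigma X_j$, so $\mathcal F_t$ is the public history.

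A strategy of robot $i$ is a family of progressively measurable processes $(a_i^{\theta_i})_{\theta_i\in\Theta_i}$, with action
$$u_i=\Psi_ix+\sigma a_i^{\theta_i}.$$
Given the types, the law of play has density $\prod_jL_j^{\theta_j}$ with respect to $\mathbb Q$, where $L_j^{\theta_j}$ is the stochastic exponential of $\int(a_j^{\theta_j})'dX_j$. Girsanov's theorem then gives (1).

A profile is *regular* if all $a_i^{\theta_i}$ are bounded. The bound is arbitrary, as is the dependence on the history. A deviation $\tilde a$ from a regular profile need not be bounded. It is *admissible* if it is pathwise square integrable, the resulting densities are martingales, and $\mathbb E\int|\tilde a|^2dt<\infty$ under the resulting laws.

Because the density is a product, the types are independent given $\mathcal F_t$, with posteriors $p_j^{\theta_j}\propto q_j^{\theta_j}L_j^{\theta_j}$. Write $p=[p_1;\dots;p_N]$, and define the mean drift, the centered drifts and the innovation by
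$$\bar a_j=\sum_{\theta_j}p_j^{\theta_j}a_j^{\theta_j},\qquad s_j^{\theta_j}=a_j^{\theta_j}-\bar a_j,\qquad dI_j=dX_j-\bar a_j\,dt.$$
Itô's formula gives
$$d\log p_j^{\theta_j}=(s_j^{\theta_j})'dI_j-\tfrac12|s_j^{\theta_j}|^2dt.\tag{4}$$
When all types are drawn from their priors, the $I_j$ are independent Brownian motions.

Now fix the type of robot $i$ and let it use $\tilde a$. Its posterior about the others is still $\prod_{j\ne i}p_j$. From its viewpoint, $X_i-\int\tilde a\,dt$ and the $I_j$, $j\ne i$, are independent Brownian motions. The others continue to compute $p_i$ from the conjectured strategy $a_i$.

**Definition 2 (PBNE).** A regular profile, together with the beliefs (4), is a PBNE if no type of any robot can lower its conditional expected remaining cost, at any time, by an admissible deviation.

All these laws are equivalent to $\mathbb Q$, so no off-path beliefs are needed. We identify profiles that agree $dt\otimes\mathbb Q$-almost everywhere.

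## III. Exact Equilibrium under Bayesian Beliefs

### A. Reduction of the Cost

Let
$$\bar V_i(t,z)=\tfrac12z'S_iz+\tfrac{\sigma^2}2\sum_j\int_t^T\operatorname{tr}(\bar B_j'S_i\bar B_j)\,ds$$
be the complete-information cost. For a regular profile, define $f_j:=\sigma\bar a_j-\Phi_jp$. This is the gap between robot $j$'s mean action and its complete-information action evaluated at the belief.

**Lemma 1.** Fix a regular profile, and let robot $i$ of type $\theta_i$ use an admissible $\tilde a$. Its expected remaining cost at time $t$ is
$$\mathbb E[\bar V_i(t,z(t))\mid\mathcal F_t]+\mathbb E\Big[\int_t^T\ell_i\,ds\,\Big|\,\mathcal F_t\Big].$$
The first term does not depend on $\tilde a$. With $\xi=p_i-\theta_i$,
$$\begin{aligned}\ell_i={}&\tfrac12|\sigma\tilde a-\Phi_ip+\Phi_{ii}\xi|^2+\tfrac12\xi'(M_i-O_i)\xi+\sum_{k\ne i}r_{ik}(t,p_k,s_k)\\&+\sum_{j\ne i}f_j'\big(\tfrac12F_{ij}f_j+F_{ij}\Phi_{ji}\xi+E_{ij}\hat z\big).\end{aligned}\tag{5}$$
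Here $\hat z$ is $z$ with $\theta_k$ replaced by $p_k$ for every $k\ne i$. Each $r_{ik}$ is a polynomial in $(p_k,s_k)$ with coefficients continuous in $t$.

*Proof.* Put $\varepsilon_j=u_j-\Gamma_jz$. By Itô's formula and (3), the remaining cost equals
$$\bar V_i(t,z(t))+\int_t^T\sum_j\big(\tfrac12\varepsilon_j'F_{ij}\varepsilon_j+\varepsilon_j'E_{ij}z\big)ds$$
plus a martingale increment. Admissibility gives $\mathbb E\sup|x|^2<\infty$, which justifies taking expectations.

Condition the integrand on the current public history. The mean of $\varepsilon_i$ is $\sigma\tilde a-\Phi_ip+\Phi_{ii}\xi$. For $j\ne i$, the mean of $\varepsilon_j$ is $f_j+\Phi_{ji}\xi$. For every $j$, the fluctuation of $\varepsilon_j$ is $\sum_{k\ne i}\eta_{jk}$, where
$$\eta_{jk}=\sigma\,1_{\{j=k\}}\,s_k^{\theta_k}+\Phi_{jk}(p_k-\theta_k).$$
These terms are centered and independent across $k$. Hence the fluctuations contribute $\sum_{k\neq i}r_{ik}$, with
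$$r_{ik}=\sum_{\theta_k}p_k^{\theta_k}\sum_j\big(\tfrac12\eta_{jk}'F_{ij}\eta_{jk}+\eta_{jk}'E_{ij}^k\theta_k\big),$$
where $E_{ij}^k$ is the block of $E_{ij}$ that multiplies $\theta_k$. The means contribute the other terms of (5), together with $\sum_{j\ne i}(\Phi_{ji}\xi)'E_{ij}\hat z$. This last sum vanishes by Assumption 2, since $\hat z$ is an average of values of $z$. ∎

### B. The Belief Potential

Fix one robot and drop its index. From now on $\theta$ denotes a type of the robot under discussion, and $n$ the number of its types. Set
$$G=\Phi_{ii}'/\sigma,\qquad g=GG'=O/\sigma^2,\qquad\Lambda=M/\sigma^2.$$
The *belief potential* $\psi$ solves, on $[0,T]\times\mathbb R^n$,
$$\partial_t\psi+\tfrac12\operatorname{tr}(g\nabla^2\psi)+\tfrac12\nabla\psi'\Lambda\nabla\psi=0,\qquad\psi(T,y)=\log\sum_\theta e^{y^\theta}.\tag{6}$$
The diffusion may be degenerate and $\Lambda$ may be indefinite. Write
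$$\pi=\nabla\psi,\qquad P=\nabla^2\psi,\qquad\lambda^\theta=\log\pi^\theta.$$
The *characteristic diffusion* is
$$dY=\Lambda\,\pi(t,Y)\,dt+G\,dW.\tag{7}$$
Its generator, including $\partial_t$, is denoted by $\mathcal L$.

**Proposition 1.** Equation (6) has a unique classical solution whose spatial derivatives of every positive order are bounded. It has the following properties.

1. The vector $\pi$ lies in the open simplex, and $\psi(t,y+r\mathbf 1)=\psi(t,y)+r$.
2. For every $\kappa\in\mathbb R$, along (7) started at $(t,y)$,
$$P-\kappa C(\pi)=(1-\kappa)\,\mathbb E\,C\big(\pi(T,Y_T)\big)+\mathbb E\int_t^TP(\Lambda-\kappa g)P\,ds.\tag{8}$$
Moreover, $c_0C(\pi)\preceq P\preceq c\,C(\pi)$ for some $c_0>0$.
3. The derivative $\partial_t\lambda$ and all spatial derivatives of $\lambda$ of positive order are bounded.
4. For each $t$ and each $p$ in the open simplex, $\pi(t,y)=p$ has a solution $y(t,p)$, unique modulo $\mathbf 1$. As a function of $(t,\log p)$, with both $y$ and $\log p$ taken modulo $\mathbf 1$, it is $C^{1,2}$ with bounded derivatives.

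*Proof.* **Step 1: regularization.** Replace $g$ by $g+\epsilon\mathbf I$, and $G$ by a square root of this matrix. The inequality $\Lambda\preceq cg$ is preserved. Let $\mathcal H_{t,s}$ be the associated heat semigroup. The gradient of the solution should satisfy
$$\pi(t)=\mathcal H_{t,T}\pi(T)+\tfrac12\int_t^T\nabla\mathcal H_{t,s}(\pi'\Lambda\pi)\,ds.$$
The operator $\nabla\mathcal H_{t,s}$ has sup norm at most $K_\epsilon(s-t)^{-1/2}$. The usual contraction argument gives a local solution, on an interval whose length depends only on $\sup|\pi|$. Gronwall's inequality keeps its derivatives bounded for as long as $\pi$ is bounded.

Differentiating (6) gives
$$\mathcal L\pi=0,\qquad\mathcal LP=-P\Lambda P,\qquad\mathcal L\,C(\pi)=-PgP.\tag{9}$$
Thus $\pi(t,y)=\mathbb E\,\pi(T,Y_T)$ lies in the open simplex, and the solution is global. This also gives Property 1 and $P\mathbf 1=0$. Since $P=C(\pi)$ at time $T$, (9) yields (8).

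**Step 2: bounds independent of $\epsilon$.** The range of $P$ lies in $\mathcal T$. Hence (8) with $\kappa=c\geq1$ gives $P\preceq c\,C(\pi)\preceq c\,\mathbf I$.

For a lower bound, fix a vector $v$ and solve $\dot v_s=\frac12\Lambda P(s,Y_s)v_s$ with $v_t=v$. By (9), $v_s'P(s,Y_s)v_s$ is a bounded martingale. Therefore
$$v'P(t,y)v=\mathbb E\big[v_T'\,C(\pi(T,Y_T))\,v_T\big]\ge0.\tag{10}$$
So $P$ is bounded uniformly in $\epsilon$.

For $k\ge3$, the tensor $\mathcal L\nabla^k\psi$ is a sum of terms of two kinds: terms linear in $\nabla^k\psi$ with coefficient $\Lambda P$, and products of derivatives of orders between $3$ and $k-1$. Taking expectations along (7), Gronwall's inequality and induction bound every $\nabla^k\psi$ uniformly in $\epsilon$. The equation then bounds the time derivatives.

By the Arzelà–Ascoli theorem, a subsequence converges to a solution of (6) with the same bounds. Property 1 and identities (8)–(10) hold for it by the same computations. The difference of two such solutions solves a linear equation with bounded Lipschitz drift. The Feynman–Kac formula therefore gives the comparison principle and uniqueness.

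**Step 3: logarithmic derivatives.** The noise in (7) is additive, so the derivatives of $y\mapsto Y_T$ are bounded by deterministic constants. At time $T$ we have $|\nabla^k\pi^\theta|\le K_k\pi^\theta$. Differentiating $\pi^\theta(t,y)=\mathbb E\,\pi^\theta(T,Y_T)$ gives bounds of the same form at all times. Together with $\mathcal L\pi^\theta=0$, this proves Property 3.

**Step 4: invertibility.** In (10) we have $|Pv_s|^2\le c\,v_s'Pv_s$, and hence $\mathbb E|v_T-v|^2\le K\,v'P(t,y)v$. Since $C\preceq\mathbf I$, it follows that
$$v'\,\mathbb E\,C(\pi(T,Y_T))\,v\le(2+2K)\,v'P(t,y)v.$$
The drift $\mathcal L\lambda^\theta=-\frac12|G'\nabla\lambda^\theta|^2$ is bounded. By Jensen's inequality, $\mathbb E[\pi^\theta\pi^{\tilde\theta}(T,Y_T)]\ge K^{-1}\pi^\theta\pi^{\tilde\theta}(t,y)$. We also have
$$v'C(p)v=\sum_{\{\theta,\tilde\theta\}}p^\theta p^{\tilde\theta}(v^\theta-v^{\tilde\theta})^2,\tag{11}$$
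where the sum runs over unordered pairs of distinct types. These three facts give $P\succeq c_0C(\pi)$.

The Jacobian of $\lambda$ is $\mathcal J=\operatorname{Diag}(\pi)^{-1}P$. It annihilates $\mathbf 1$ and is self-adjoint for the inner product $v'\operatorname{Diag}(\pi)w$. Its other $n-1$ eigenvalues are at least $c_0$. The induced map on $\mathbb R^n/\mathbb R\mathbf 1$ thus has bounded entries and determinant at least $c_0^{n-1}$, so its inverse is bounded. By Hadamard's global inverse function theorem, $\lambda(t,\cdot)$ is a diffeomorphism of this quotient. The map $p\mapsto\log p$ identifies the open simplex with the same quotient. Implicit differentiation and Property 3 now give Property 4. ∎

### C. Existence and Uniqueness

Restore the robot index, and set $s_i^{*\theta}=G_i'\nabla\lambda_i^\theta$. Define
$$v_i^\theta(t,y)=\sigma^2\big(y^\theta-\psi_i-\lambda_i^\theta\big)+\tfrac12\theta'\bar M_i(t)\theta,\qquad\phi_{ik}(t,y)=\mathbb E\int_t^Tr_{ik}(s,\pi_k,s_k^*)\,ds.$$
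The expectation is along robot $k$'s characteristic diffusion started at $(t,y)$. Both functions vanish at $T$ and are invariant under shifts along $\mathbf 1$. By Proposition 1, they are bounded and $C^{1,2}$ with bounded derivatives. Also $\mathcal L_k\phi_{ik}=-r_{ik}(t,\pi_k,s_k^*)$.

**Theorem 1.** Under Assumptions 1–3, for every $\sigma>0$, the game (1)–(2) has exactly one regular PBNE. Its beliefs and actions are
$$p_i=\nabla\psi_i(t,Y_i),\qquad u_i^*=\Psi_ix+\Phi_ip+\Phi_{ii}\nabla\log\pi_i^{\theta_i}(t,Y_i),\tag{12}$$
where the public statistics $Y_i$ solve
$$dY_i=\Lambda_ip_i\,dt+G_i\big(dX_i-\sigma^{-1}\Phi_ip\,dt\big),\qquad\nabla\psi_i(0,Y_i(0))=q_i.\tag{13}$$
The expected remaining cost of type $\theta$ of robot $i$ exceeds its expected complete-information cost by
$$U_i^\theta=v_i^\theta(t,Y_i)+\sum_{k\ne i}\phi_{ik}(t,Y_k).\tag{14}$$
An admissible deviation raises this cost by exactly $\frac12\mathbb E[\int_t^T|u_i-u_i^*|^2ds\mid\mathcal F_t]$.

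*Proof.* System (13) has Lipschitz coefficients and is driven by the observed process $X$. Hence (12) defines a regular profile, $a_i^{*\theta}=\sigma^{-1}\Phi_ip+s_i^{*\theta}$.

**Step 1: belief consistency.** We have $\sum_\theta\pi_i^\theta s_i^{*\theta}=G_i'P_i\mathbf 1=0$. So the $\pi_i$-average of $a_i^*$ is $\bar a_i=\sigma^{-1}\Phi_ip$. By Itô's formula and $\mathcal L_i\pi_i=0$,
$$d\lambda_i^\theta=(s_i^{*\theta})'(dX_i-\bar a_i\,dt)-\tfrac12|s_i^{*\theta}|^2dt.\tag{15}$$
This differs from $d\log L_i^\theta$ by a term that does not depend on $\theta$. Hence $\pi_i(t,Y_i)$ is the Bayesian posterior, and all $f_j$ vanish.

**Step 2: sequential rationality.** Let type $\theta$ of robot $i$ use $\tilde a=\bar a_i+\tilde s$, and put $\xi=p_i-\theta$. Then (5) becomes
$$\ell_i=\sigma^2\big(\tfrac12|\tilde s|^2+\tilde s'G_i'\xi+\tfrac12\xi'\Lambda_i\xi\big)+\sum_{k\ne i}r_{ik}.$$
From (6) and (13),
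$$d(Y_i^\theta-\psi_i)=-\xi'G_i\,dI_i+\tfrac12\big(\theta'\Lambda_i\theta-\xi'\Lambda_i\xi\big)dt.$$
Under the deviation, $I_i$ has drift $\tilde s$, and the other innovations have no drift. Combining these formulas with (15) gives
$$dU_i^\theta+\ell_i\,dt=\tfrac{\sigma^2}2|\tilde s-s_i^{*\theta}|^2dt+d(\text{martingale}).\tag{16}$$
The martingale has bounded integrands, and $U_i^\theta(T)=0$. Lemma 1 now gives optimality at every time, formula (14), and the cost of a deviation.

**Step 3: a first-order condition for any equilibrium.** Let $a$ be any regular PBNE, with beliefs $p$. Fix $(i,\theta)$ and work under the law of play given $\theta_i=\theta$. Put $V=\mathbb E[\int_t^T\ell_i\,ds\mid\mathcal F_t]$. By (5), $|V|\le K(1+|x|)$. Martingale representation gives
$$dV=-\ell_i\,dt+\zeta_i'(dX_i-a_i^\theta dt)+\sum_{k\ne i}\zeta_k'\,dI_k,$$
with square-integrable $\zeta$.

Consider the deviation $a_i^\theta+h$ with $h$ bounded. Its density relative to the equilibrium law is square integrable, so the stochastic integrals of $\zeta$ against its Brownian motions are martingales. It therefore changes the cost at time $0$ by
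$$\mathbb E^h\int_0^T\big(e'h+\tfrac{\sigma^2}2|h|^2\big)dt,\qquad e:=\sigma\big(\sigma a_i^\theta-\Phi_ip+\Phi_{ii}(p_i-\theta)\big)+\zeta_i.$$
For $h=-e/(\sigma^2(1+|e|))$, the integrand is negative wherever $e\ne0$, and zero elsewhere. Hence $e=0$ almost everywhere.

**Step 4: comparison with the constructed solution.** By Property 4, we may regard $a^*$ and $U_i^\theta$ as functions of $(t,\log p)$, with bounded spatial derivatives. Evaluate them at the beliefs generated by $a$, and put $Z^{i,\theta}=V-U_i^\theta(t,p)$.

By (4) and (5), the drift of $U_i^\theta(t,p)$ plus $\ell_i$ is a polynomial in the current value of $a$. Its coefficients are bounded by $K(1+|x|)$. It vanishes at $a=a^*(t,p)$, because the computation of the drift in (16) is a pointwise identity. Since $a$ and $a^*$ are bounded,
$$|\text{drift of }Z^{i,\theta}|\le K(1+|x|)\,|a-a^*(t,p)|.\tag{17}$$
Let $\omega_k^{i,\theta}$ be the coefficient of $dX_k$ in $dZ^{i,\theta}$. Collect all these processes in $Z$ and $\omega$. We claim that
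$$|a-a^*(t,p)|\le K|\omega|.\tag{18}$$

Let $\mathbf s$ be the matrix with rows $(s_i^\theta)'$, and define $\mathbf s^*=\mathcal JG_i$ likewise. Let $R$ be the coefficient of $dX_i$ in $dy_i(t,p_i)$. The matrices $\mathcal JR$ and $\mathbf s$ agree modulo $\mathbf 1$, and both are annihilated by $p_i'$. Hence $\mathcal JR=\mathbf s$. The coefficient of $dX_i$ in $dU_i^\theta$ is therefore $\sigma^2\big(R'(\theta-p_i)-s_i^\theta\big)$. Substituting this in $e=0$ gives
$$\sigma f_i+\sigma^2(R-G_i)'(\theta-p_i)=-\omega_i^{i,\theta}\qquad\text{for all }\theta\in\Theta_i.$$
Averaging with the weights $p_i^\theta$ shows that $|f_i|\le K|\omega|$. It follows that $|(\mathbf I-\mathbf 1p_i')(R-G_i)|\le K|\omega|$. Finally,
$$\mathbf s-\mathbf s^*=\mathcal J(\mathbf I-\mathbf 1p_i')(R-G_i),$$
and $\mathcal J$ is bounded. Since $a_i^\theta-a_i^{*\theta}=f_i/\sigma+s_i^\theta-s_i^{*\theta}$, this proves (18).

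**Step 5: conclusion.** By (17) and (18), under $\mathbb Q$ we have
$$dZ=\mu\,dt+\omega\,dX,\qquad|\mu|\le K(1+|x|)|\omega|,\qquad|Z|\le K(1+|x|),\qquad Z(T)=0.$$
Put $\beta(t)=2K^2\int_{t_0}^t(1+|x|)^2ds$. The drift of $e^\beta|Z|^2$ is at least $\frac12e^\beta|\omega|^2$.

Under $\mathbb Q$, the state is a continuous Gaussian process. By Fernique's theorem, there is $h_0>0$ such that the supremum of $e^\beta|Z|^2$ over $[t_0,t_0+h_0]\cap[0,T]$ is integrable for every $t_0$. On the last interval of length $h_0$, the process $e^\beta|Z|^2$ is thus a nonnegative submartingale that ends at zero. So $Z=0$ and $\omega=0$ there. Finitely many repetitions cover $[0,T]$.

By (18), $a=a^*(t,p)$. Equation (4) is then a Lipschitz equation for $\log p$ modulo constants, driven by $X$. Its solution is unique, so $p$ and $a$ are those of (12)–(13). ∎

**Remark 1 (Cognitive Decoupling).** Under the prior, the $Y_i$ are independent and follow their characteristic diffusions. What is learned about robot $i$ does not depend on the initial state or on the other robots' priors. In this class of games, a robot cannot learn faster by holding a secret of its own.

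**Remark 2 (Computation).** The initial value $Y_i(0)$ minimizes the convex function $\psi_i(0,y)-q_i'y$. If the type enters the costs only through a target $\gamma\theta_i\in\mathbb R^d$, then $Y_i$ moves in $Y_i(0)+\operatorname{range}\gamma'$. On this set, (6) has at most $d$ space variables, whatever the number of types. If $M_i=\kappa O_i$ as matrices, with constant $\kappa\ne0$, the Cole–Hopf transformation gives
$$\psi_i(t,y)=\frac1\kappa\log\mathbb E\Big(\sum_\theta e^{y^\theta+\nu^\theta}\Big)^{\kappa},\qquad\nu\sim\mathcal N\Big(0,\int_t^Tg_i\,ds\Big).$$

**Corollary 1 (Team Optimality).** If, in addition, all robots have the same cost, then (12) minimizes its prior expectation over all regular profiles.

*Proof.* Here $F_{ij}=\mathbf I$ and $E_{ij}=0$. Take any regular profile and define $R_k$ as in Step 4, so that $dp_k=P_kR_k\,dI_k$. Averaging over all types as in Lemma 1, the excess cost rate is
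$$\tfrac12\sum_j|f_j|^2+\sigma^2\sum_k\Big(\tfrac12\sum_\theta p_k^\theta|s_k^\theta|^2-\operatorname{tr}(G_k'P_kR_k)+\tfrac12\operatorname{tr}\big(\Lambda_kC(p_k)\big)\Big).$$
Drop the index $k$, and evaluate at $y=y(t,p)$ the function
$$\sum_\theta p^\theta v^\theta=\sigma^2(p'y-\psi)-\sigma^2\sum_\theta p^\theta\log p^\theta+\tfrac12\sum_\theta p^\theta\,\theta'\bar M\theta.$$
The expression $p'y-\psi$ is the Legendre transform of $\psi$. After division by $\sigma^2$, the three terms thus have drifts
$$-\partial_t\psi+\tfrac12\operatorname{tr}(R'PR),\qquad-\tfrac12\sum_\theta p^\theta|s^\theta|^2,\qquad-\tfrac12\operatorname{tr}(\Lambda C(p))-\tfrac12p'\Lambda p.$$
By (6), the cost rate plus the drift of $\sum_k\sum_\theta p_k^\theta v_k^\theta$ equals
$$\tfrac12\sum_j|f_j|^2+\tfrac{\sigma^2}2\sum_k\operatorname{tr}\big((R_k-G_k)'P_k(R_k-G_k)\big).$$
This is nonnegative, and it vanishes under (12). Integrating over $[0,T]$ proves the claim. ∎

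### D. Comparison with Receding-Horizon Control

The scheme of [1] plans as if beliefs were frozen and then updates them by Bayes' rule. Its continuous-time counterpart is
$$u_i^{\rm rh}=\Psi_ix+\Phi_{ii}\theta_i+\sum_{k\ne i}\Phi_{ik}p_k.\tag{19}$$
Indeed, under (19) all $f_j$ vanish. With frozen beliefs, only the first term of (5) depends on robot $i$'s action, and (19) makes that term zero.

**Proposition 2.** If $M_i=O_i$ for all $i$, then (19) is the PBNE. In general, suppose that $\int_0^t|\Phi_{ii}(\tilde\theta-\theta)|^2ds>0$ for all $t>0$ and all distinct types of robot $i$. Against the profile (19), the gain of type $\theta$ from imitating type $\tilde\theta$ converges, as $\sigma\to0$, to
$$-\tfrac12(\tilde\theta-\theta)'\bar M_i(0)(\tilde\theta-\theta).$$

*Proof.* If $M_i=O_i$, then (8) with $\kappa=1$ gives $P_i=C(\pi_i)$. Hence $\nabla\lambda_i^\theta=\theta-p_i$, and (12) equals (19).

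For the second claim, note that under (19) each $p_k$ with $k\ne i$ solves an autonomous equation driven by $I_k$. So robot $i$ cannot affect $\mathbb E\,r_{ik}$. Let it play the strategy of $\tilde\theta$. The log-likelihood ratio of any other type against $\tilde\theta$ is Gaussian, with mean equal to minus half its variance. For every $t>0$ this variance diverges as $\sigma\to0$. Thus $p_i(t)\to\tilde\theta$ in probability.

The first two terms of (5) are bounded and converge to $\frac12(\tilde\theta-\theta)'M_i(\tilde\theta-\theta)$. For $\tilde\theta=\theta$ the limit is zero. Integrate and subtract. ∎

Whenever this limit is positive, the receding-horizon profile can be exploited by a fixed amount at all small noise levels.

## IV. Fundamental Limits of Persistent Deception

Fix a robot with $n\ge2$ types and drop its index. Probabilities refer to the PBNE, with types drawn from their priors. The *belief mismatch* is $1-p^{\theta}(t)$, evaluated at the true type. Its conditional expectation given $\mathcal F_t$ is $\operatorname{tr}C(p(t))$. The next definition is the continuous-time version of the one in [1].

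**Definition 3 (Time of Truth Revelation).** For $\delta\in(0,1)$, let $t^{\rm tr}$ be the first time from which the belief mismatch stays at most $\delta$ until $T$. If there is no such time, put $t^{\rm tr}=\infty$.

### A. The Threshold

**Theorem 2.** Under Assumptions 1–3, the following hold for every $\sigma>0$.

1. If $M\preceq(1-\rho)O$ on $[0,T]$ with $\rho>1$, then
$$\operatorname{Cov}\,p(T)\preceq\frac1\rho\,C(q).\tag{20}$$
Hence the expected belief mismatch never falls below $1-1/\rho$ times its initial value. For a uniform prior and $\delta<1/4$,
$$\Pr(t^{\rm tr}\le T)\le\frac1{\rho(1-4\delta)}.$$
2. If $M\succeq(1-\rho)O$ on $[0,T]$ with $0\le\rho<1$, then
$$\Pr(t^{\rm tr}>t)\le\frac{n-1}{\sqrt\delta}\exp\Big(-\frac{(1-\rho)^2}{8n\sigma^2}\int_0^t\Delta^2ds\Big),\tag{21}$$
where $\Delta=\min_{\theta\ne\tilde\theta}|\Phi_{ii}(\theta-\tilde\theta)|$.

*Proof.* For the first part, apply (8) at time $0$ with $\kappa=1-\rho$. Since $P\succeq0$,
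$$(\rho-1)\,C(q)\preceq\rho\,\mathbb E\,C(p(T)).$$
Now $\mathbb E\,C(p(t))=C(q)-\operatorname{Cov}p(t)$, and this matrix is nonincreasing in $t$. This gives (20), and taking traces gives the statement on the mismatch.

We always have $\operatorname{tr}C(p(T))\le1-1/n$, and on $\{t^{\rm tr}\le T\}$ we have $\operatorname{tr}C(p(T))\le2\delta$. For a uniform prior it follows that
$$(1-1/n-2\delta)\Pr(t^{\rm tr}\le T)\le(1-1/n)/\rho.$$
Since $1-1/n\ge1/2$, the stated bound follows.

For the second part, (8) with $\kappa=1-\rho$ gives $P\succeq\kappa C(\pi)$. So the nonzero eigenvalues of $\mathcal J$ are at least $\kappa$. Apply this to the columns of $\mathbf s^*=\mathcal JG$ and use (11):
$$\sum_{\{\theta,\tilde\theta\}}p^\theta p^{\tilde\theta}|s^{*\theta}-s^{*\tilde\theta}|^2\ \ge\ \kappa^2\operatorname{tr}(G'C(p)G)\ \ge\ \frac{\kappa^2\Delta^2}{\sigma^2}\sum_{\{\theta,\tilde\theta\}}p^\theta p^{\tilde\theta}.$$
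Let $h$ be the vector with entries $(p^\theta p^{\tilde\theta})^{1/2}$, indexed by pairs, and let $H$ be the sum of its entries. By (4), each entry has drift $-\frac18|s^{*\theta}-s^{*\tilde\theta}|^2$ times itself. The drift of $H$ is therefore at most
$$-\frac{\kappa^2\Delta^2}{8\sigma^2}\,\frac{|h|^2}{\max h}\ \le\ -\frac{\kappa^2\Delta^2}{8\sigma^2}\,|h|\ \le\ -\frac{\kappa^2\Delta^2}{8n\sigma^2}\,H.$$
Also $H(0)\le(n-1)/2$.

Given that the true type is $\theta$, each ratio $p^{\tilde\theta}/p^\theta$ is a martingale. So $\sum_{\tilde\theta\ne\theta}(p^{\tilde\theta}/p^\theta)^{1/2}$ is a supermartingale. It exceeds $\sqrt\delta$ whenever the mismatch exceeds $\delta$. Its expectation at time $t$, averaged over the true type, is $2\,\mathbb EH(t)$. The maximal inequality gives
$$\Pr(t^{\rm tr}>t)\le2\delta^{-1/2}\,\mathbb EH(t).\tag{22}$$
This inequality uses no hypothesis on $M$. Together with the drift bound it proves (21). ∎

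### B. The Belief under Vanishing Noise

We now let $\sigma\to0$ with all other data fixed. The ratio of the stakes may vary with time.

**Theorem 3.** Under Assumptions 1–3, the following hold as $\sigma\to0$.

1. Suppose that $\bar M(t)\prec0$ for all $t<T$, that $O(T)\succ0$, and that $M(T)=(1-\rho)O(T)$ on $\mathcal T$ with $\rho>1$. Then $p(t)\to q$ in $L^2$ for each $t<T$, and
$$p(T)\ \Longrightarrow\ \operatorname{Dirichlet}\big((\rho-1)q\big).\tag{23}$$
2. Suppose that $n=2$ and $\delta<\min_\theta q^\theta$, and let $\xi$ be the difference of the two types. If $\xi'\bar M(t)\xi$ has a unique maximizer $t^*$ on $[0,T]$ and $t^*<T$, then $t^{\rm tr}\to t^*$ in probability.

*Proof.* **Step 1: when information is released.** Put $\Sigma(t)=\operatorname{Cov}p(t)$. We show that, for all $\tau\in[0,T]$ and $\sigma\le1$,
$$\int_0^T\operatorname{tr}\big(\bar M\,d\Sigma\big)\ge\operatorname{tr}\big(\bar M(\tau)C(q)\big)-K\sigma,\tag{24}$$
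with $K$ independent of $\sigma$.

For any vector $v$, the function $v'y+\frac12\int_t^Tv'\Lambda v\,ds$ solves the differential equation in (6). Since $\psi(T,y)\ge y^\theta$, comparison gives $\psi(\tau,y)\ge y^\theta+\frac12\int_\tau^T\theta'\Lambda\theta\,ds$. Average this with the weights $q^\theta$, and compare again on $[0,\tau]$ with $v=q$. The result is
$$\psi(0,y)-q'y\ge\tfrac12\int_0^Tq'\Lambda q\,dt+\tfrac1{2\sigma^2}\operatorname{tr}\big(\bar M(\tau)C(q)\big).$$
The process $p'Y-\psi(t,Y)$ has drift $\frac12p'\Lambda p+\operatorname{tr}(G'PG)$. Its terminal value is $\sum_\theta p^\theta\log p^\theta\ge-\log n$. Hence
$$\int_0^T\operatorname{tr}(M\Sigma)\,dt\ge\operatorname{tr}\big(\bar M(\tau)C(q)\big)-2\sigma^2\Big(\log n+\mathbb E\int_0^T\operatorname{tr}(G'PG)\,dt\Big).$$
We have $\mathbb E\int|PG|^2dt=\operatorname{tr}\Sigma(T)\le1$ and $|G|\le K/\sigma$. By the Cauchy–Schwarz inequality, the last expectation is at most $K/\sigma$. Integration by parts on the left gives (24).

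**Step 2: the moments of the final belief.** Assume the hypotheses of the first part. The increments of $\Sigma$ are positive semidefinite, with range in $\mathcal T$. So (24) with $\tau=T$ forces $\Sigma(t)\to0$ for each $t<T$.

Put $\alpha=\rho-1$. For a multi-index $m$, write $p^m=\prod_\theta(p^\theta)^{m_\theta}$ and $\bar m=\sum_\theta m_\theta$. Let $\chi(t,y)=\mathbb E\,\pi(T,Y_T)^m$, along (7) started at $(t,y)$. Then $0\le\chi\le1$, $\mathcal L\chi=0$ and $\nabla\chi\in\mathcal T$. Differentiation and the product rule give
$$\mathcal L\nabla\chi=-P\Lambda\nabla\chi,\qquad\mathcal L\big(\chi\,(\pi-q)\big)=Pg\nabla\chi.$$
The process $Q=\nabla\chi-\alpha\chi\,(\pi-q)$, evaluated along $Y$, therefore satisfies
$$\mathbb EQ(T)=\mathbb EQ(t)-\mathbb E\int_t^TP(\Lambda+\alpha g)\nabla\chi\,ds.\tag{25}$$

There is $\mu>0$ such that $O\succeq\mu\mathbf I$ on $[T-h,T]$ for all small $h$. The bounds $\mathbb E\int|PG|^2dt\le1$ and $\mathbb E\int|G'\nabla\chi|^2dt\le1$ then give
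$$\mathbb E\int_{T-h}^T|P|^2dt\le\frac{\sigma^2}\mu,\qquad\mathbb E\int_{T-h}^T|\nabla\chi|^2dt\le\frac{\sigma^2}\mu.$$
Let $\epsilon(h)$ be the largest norm of the form $M+\alpha O$ on $\mathcal T$ over this interval. By hypothesis, $\epsilon(h)\to0$ as $h\to0$. For $t\ge T-h$, the integral term of (25) has norm at most $\epsilon(h)/\mu$.

Average (25) over $t\in[T-h,T]$. The average of $\mathbb E|Q(t)|$ tends to zero with $\sigma$, by the bound on $\nabla\chi$ and because $p(t)\to q$ for $t<T$. Letting first $\sigma\to0$ and then $h\to0$, we obtain $\mathbb EQ(T)\to0$.

At time $T$, the $\theta$-entry of $\nabla\chi$ is $(m_\theta-\bar m\,p^\theta)p^m$. Thus
$$(\bar m+\alpha)\,\mathbb E\big[p^\theta(T)\,p(T)^m\big]-(m_\theta+\alpha q^\theta)\,\mathbb E\big[p(T)^m\big]\to0.$$
This is the moment recursion of $\operatorname{Dirichlet}(\alpha q)$. By induction all moments converge. The simplex is compact, so (23) follows.

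**Step 3: two types.** Write $\Sigma(t)=k(t)\xi\xi'$ and $C(q)=\bar k\,\xi\xi'$, and put $\varphi=\xi'\bar M\xi$. Here $\varphi(t^*)>\varphi(T)=0$. With $\tau=t^*$, (24) reads
$$\int_0^T\big(\varphi(t^*)-\varphi\big)\,dk+\varphi(t^*)\big(\bar k-k(T)\big)\le K\sigma.$$
Both terms are nonnegative. Hence $k(t)\to0$ for $t<t^*$, and $k(t)\to\bar k$ for $t>t^*$.

For $t<t^*$ we get $p(t)\to q$, so $\Pr(t^{\rm tr}\le t)\to0$ by the choice of $\delta$. For $t>t^*$ we get $\mathbb EH(t)^2=\bar k-k(t)\to0$, so $\Pr(t^{\rm tr}>t)\to0$ by (22). ∎

**Remark 3 (Sharpness).** The law in (23) has covariance $C(q)/\rho$. If $O\succ0$ and $M=(1-\rho)O$ throughout, the first parts of Theorems 2 and 3 both apply, so the constant in (20) cannot be improved. The second part of Theorem 3 recovers Hexner's critical time [2] as a limit of pure equilibria.

## V. Target Protection under Rational Deception

Consider a pursuer (robot 1) and an evader (robot 2) in the plane, with
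$$dx_j=b_j(u_j\,dt+\sigma\,dW_j).$$
The maneuverabilities $b_j>0$ are public. The evader's type selects a harbor $\gamma\theta_2$ among finitely many distinct ones. He wants to reach it, and the pursuer wants to be there to protect it. With weights $d_j>0$ and $w_j\ge0$, let
$$\hat J_j=\tfrac12\int_0^T|u_j|^2dt+\tfrac{d_j}2|x_j(T)-\gamma\theta_2|^2,\qquad J_1=\hat J_1-w_1\hat J_2,\qquad J_2=\hat J_2-w_2\hat J_1.$$
This is an instance of Example 2 with $F_{12},F_{21}\preceq0$, so Assumptions 1–3 hold for every $T$. For $w_1=w_2=1$ it is Hexner's game with hidden actions.

With $k_j(t)=\big(1/d_j+b_j^2(T-t)\big)^{-1}$, we have $\Phi_{j2}=b_jk_j\gamma$. Hence
$$M_2=\big(1-\rho(t)\big)O_2,\qquad\rho(t)=w_2\Big(\frac{b_1k_1(t)}{b_2k_2(t)}\Big)^2.$$

### A. Constant Ratio of Stakes

If $d_1b_1^2=d_2b_2^2$, then $\rho=w_2(b_2/b_1)^2$ is constant. For $\rho\ne1$, Remark 2 gives the belief potential in closed form.

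For $\rho<1$, the pursuer learns the harbor at the exponential rate (21). For $\rho>1$, she learns at most the fraction $1/\rho$ of the variance of its location. This bound holds for every noise level, horizon, prior and arrangement of harbors. For example, when $w_2=1$, an evader who is twice as maneuverable keeps at least three quarters of that variance hidden.

If $\rho>1$ and the harbors are affinely independent, then (23) applies. With two equally likely harbors, the limiting belief has the arcsine law for $\rho=2$ and the uniform law for $\rho=3$. In the latter case,
$$\Pr(t^{\rm tr}\le T)\to2\delta-\delta^2,$$
whatever the distance between the harbors. The receding-horizon policy instead predicts immediate revelation as $\sigma\to0$, and by Proposition 2 the evader gains a fixed amount by deviating from it.

### B. Equal Terminal Weights

Let $d_1=d_2=d$, $w_2=1$ and $b_2>b_1$, with two harbors and $\delta$ smaller than both prior probabilities. Then $\rho(t)>1$ exactly when $T-t>1/(db_1b_2)$. As $\sigma\to0$, the second part of Theorem 3 gives
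$$t^{\rm tr}\to\max\Big\{0,\;T-\frac1{d\,b_1b_2}\Big\}\quad\text{in probability.}$$
On a long horizon, the evader first conceals his target and then commits to it. The simulations of [1] obtain this pattern from a cost that rewards ambiguity. Here it follows from equilibrium play.

## VI. Conclusion and Future Work

Under Assumptions 1–3, the continuous-time LQ game with independent private targets and matched noise has a unique regular PBNE. The physical state is handled by the complete-information Riccati equations, and each robot's signaling by its own belief potential. A robot whose gain from misleading others is always at least $\rho>1$ times its detour cost reveals at most the fraction $1/\rho$ of the covariance of its type. The Dirichlet limit shows that this fraction is exact.

Several cases remain open. Without Assumption 2, the incentive to move beliefs can depend on the physical state. Private maneuverability makes the feedback gains depend on the type, and correlated priors couple the belief potentials. We have also not excluded equilibria whose distance from the complete-information feedback is unbounded, nor proved that equilibria of the discrete-time game converge to (12).
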